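\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\V}{\mathbf{V}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\tE}{\widetilde{\mathbf{E}}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{TAIL ASYMPTOTICS FOR THE SOJOURN TIME DISTRIBUTION IN JACKSON NETWORKS OF PROCESSOR-SHARING QUEUES}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study the total sojourn time $\V$ in a stable open Jackson network of single exponential servers with processor sharing. For arbitrary routing with a unique bottleneck node, we prove that $\Pr[\V>t]$ is asymptotic either to $Ct^{-5/6}e^{-\gamma t-Bt^{1/3}}$, with explicit $\gamma$ and $B$, or to $Ct^ke^{-\gamma_0t}$. The first form holds when there is no feedback, and also when the bottleneck is loaded heavily enough. Feedback can produce the second. For $d$ identical nodes in series, the tail exceeds that of one node by the asymptotic factor $(\beta t)^{d-1}/(d-1)!$, with $\beta$ in closed form.
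\end{abstract}

\section{Introduction}
Under processor sharing (PS) a server divides its capacity equally among the customers present, so a short job can finish before a long one that arrived earlier. This overtaking makes sojourn times hard to analyze, especially in networks. The queue lengths in a Jackson network of PS nodes have a product form distribution. But a customer who passes a tagged customer at one node may delay it at the next, and successive sojourn times are dependent.

The single $M/M/1$-PS node, with arrival rate $\lambda$ and service rate $\mu>\lambda$, is well understood. Its stationary sojourn time satisfies
\begin{equation}\label{PF}
\Pr[\V>t]\sim Ct^{-5/6}\exp\Big[-(\sqrt\mu-\sqrt\lambda)^2t-3\Big(\frac\pi2\Big)^{2/3}(\lambda\mu)^{1/6}t^{1/3}\Big]
\end{equation}
as $t\to\infty$, with $C>0$. This is due to Pollaczek \cite{PO} and Flatto \cite{FL} for service in random order, and it carries over to PS by an identity of Cohen \cite{CO}.

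Zhen and Knessl \cite{ZK1} explained (\ref{PF}) by conditioning on the service requirement. They found that the tail comes from jobs of size of order $t^{1/3}$, and they asked what other tails PS can produce when the service distribution is changed. A job of that size can stay for time $t$ only by sharing the server with a crowd of order $t^{2/3}$. This suggests asking the same question about networks, where such a crowd moves on to other nodes when it is served. Does (\ref{PF}) survive, and can one crowd delay the same customer several times?

Here we obtain exact asymptotics for the end-to-end sojourn time in two cases. The first is a network with arbitrary routing and a unique bottleneck. We show that exactly two forms of tail occur, one of which is (\ref{PF}). The second is a series of identical nodes. There the crowd travels with the tagged customer, and each additional node raises the power of $t$ by one. The proofs use no transform of the network sojourn time.

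There is a substantial literature on related problems. For one PS node, Mandjes and Zwart \cite{MZ} found logarithmic asymptotics with general light-tailed input, and Zhen and Knessl gave expansions for the $M/G/1$ model \cite{ZK3} and for the $M/M/1$ model conditioned on the queue length \cite{ZK2}; see also the survey \cite{BNZ}. In networks, sojourn time distributions are explicit along paths without overtaking \cite{WV,BD}. With overtaking, Coffman, Fayolle and Mitrani \cite{CFM} reduced a two-node model to a boundary value problem, and Knessl and Morrison \cite{KM1,KM2} derived heavy traffic expansions for small networks. Tail results for first-in first-out tandems are in \cite{FO,CM}. We know of no earlier exact tail asymptotics for a sojourn through more than one PS node. The rate $\gamma$ below is familiar from work on the relaxation of queue lengths \cite{BL,DW,IT}.

Section 2 states the results. Section 3 collects estimates for one node, and sections 4 and 5 contain the proofs for the two cases. Section 6 is a short discussion.

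\section{Summary of results}
The nodes are $1,\dots,d$, with $d\ge2$. Customers enter node $i$ from outside in a Poisson stream of rate $\alpha_i\ge0$. Each visit to node $i$ requires an independent exponential amount of service with mean $1/\mu_i$, given under PS. The customer then moves to node $j$ with probability $p_{ij}$, or else leaves. The matrix $P=(p_{ij})$ has spectral radius less than one. We take $p_{ii}=0$, since immediate feedback only changes a service rate. Put $G=(I-P)^{-1}$ and $\nu=\alpha G$, and assume $0<\nu_i<\mu_i$ for all $i$. The stationary law of the queue lengths is
$$\Pi(x)=\prod_i(1-\nu_i/\mu_i)(\nu_i/\mu_i)^{x_i}.$$
The tagged customer enters node $i$ with probability proportional to $\alpha_i$ and finds the others distributed according to $\Pi$. Its total time in the network is $\V$.

Define
\begin{equation}\label{gam}
\gamma_i=\frac{(\sqrt{\mu_i}-\sqrt{\nu_i})^2}{G_{ii}},\qquad \gamma=\min_i\gamma_i.
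\end{equation}
A node that attains this minimum is called a \emph{bottleneck}. It need not be the node with the largest traffic intensity.

\begin{theorem}\label{T1}
Suppose that there is a unique bottleneck $b$, and set
$$\kappa=\sqrt{\mu_b\nu_b}/G_{bb},\qquad B=3(\pi/2)^{2/3}\kappa^{1/3}.$$
Then there is a constant $C\in(0,\infty)$ such that the following holds as $t\to\infty$.
\begin{enumerate}
\item If $\E[e^{\gamma\V}]<\infty$, then
\begin{equation}\label{main}
\Pr[\V>t]\sim Ct^{-5/6}e^{-\gamma t-Bt^{1/3}}.
\end{equation}
\item If $\E[e^{\gamma\V}]=\infty$, then $\Pr[\V>t]\sim Ct^ke^{-\gamma_0t}$ for some $\gamma_0\in(0,\gamma]$ and some integer $k\ge0$. If $P$ is irreducible, then $k=0$.
\end{enumerate}
\end{theorem}

In case 1 the network has, up to a constant factor, the tail of a single PS queue with rates $\nu_b/G_{bb}$ and $\mu_b/G_{bb}$. We do not have closed forms for $C$ or $\gamma_0$. The next result identifies the case in three situations.

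\begin{theorem}\label{T2}
\begin{enumerate}
\item If the routing graph has no directed cycle and the bottleneck is unique, then (\ref{main}) holds.
\item Fix any routing, a node $b$, and all rates other than $\mu_b$. Then (\ref{main}) holds whenever $\mu_b-\nu_b>0$ is small enough.
\item Suppose that $b$ is the unique minimizer of $\mu_i/G_{ii}$ and lies on a directed cycle. If $\alpha$ is multiplied by a small enough positive constant, then case 2 of Theorem \ref{T1} holds, with $\gamma_0<\gamma$.
\end{enumerate}
\end{theorem}

Uniqueness of the bottleneck cannot be dropped, as our last result shows.

\begin{theorem}\label{T3}
Consider $d$ nodes in series, all with service rate $\mu$, where the first node has arrival rate $\lambda=\rho\mu<\mu$. Let $\V_j$ be the sojourn time at node $j$, so that $\V_1$ obeys (\ref{PF}). Then, as $t\to\infty$,
\begin{equation}\label{tandem}
\Pr[\V_1+\dots+\V_d>t]\sim\frac{(\beta t)^{d-1}}{(d-1)!}\Pr[\V_1>t],
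\end{equation}
where
$$\beta=\mu\,\frac{1-\sqrt\rho}{1+\sqrt\rho}\;\frac{e^a\,\Gamma(a+1)^2}{\Gamma(2a+2)},\qquad a=\frac{\sqrt\rho}{1-\sqrt\rho}.$$
Given $\V>t$, the vector $(\V_1,\dots,\V_d)/t$ converges in law to the uniform distribution on the unit simplex.
\end{theorem}

If the $\V_j$ were independent, the factor in (\ref{tandem}) would be a constant, and one node would account for almost all of a long sojourn. This follows from (\ref{sub}) below.

\section{Estimates for a single node}
The letters $c,C$ denote positive constants that may change from line to line.

Under $\tE_n$, let $N$ be a random walk that starts at $n\ge1$ and steps up and down at rate $\kappa$ each. Let $W_t$ be the product of the factors $1-1/m$ over its down-steps $m\to m-1$ in $[0,t]$, with $W_t=0$ once $N$ has hit $0$. Put $p_t(n,m)=\tE_n[W_t;N_t=m]$.

A service completion at a PS node holding $m$ customers selects a given one with probability $1/m$. Take an $M/M/1$-PS queue with $\sqrt{\lambda\mu}=\kappa$ and $z=\sqrt{\mu/\lambda}$, holding $n$ customers including the tagged one. Changing both rates to $\kappa$ gives
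\begin{equation}\label{S}
\Pr[\V>t\mid n]=e^{-(\sqrt\mu-\sqrt\lambda)^2t}z^nS(t,n),\qquad S(t,n)=\sum_mp_t(n,m)z^{-m}.
\end{equation}

Define $\varphi$ by $\varphi(1)=1$ and $n\varphi(n+1)+(n-1)\varphi(n-1)=2n\varphi(n)$. By induction,
\begin{equation}\label{phi}
1\le\frac{\varphi(n+1)}{\varphi(n)}\le1+\frac2{\sqrt n},\qquad\text{so}\qquad\varphi(n+m)\le e^{4\sqrt m}\varphi(n).
\end{equation}
Let $f(t)=(1+t)^{-5/6}e^{-Bt^{1/3}}$ and write $s_*=\min(s,|t-s|)$. Then $f(t+s)/f(t)\to1$ for fixed $s$, and
\begin{equation}\label{sub}
f(s)f(t-s)\le f(t)\,e^{-Bs_*^{1/3}/2},\qquad0\le s\le t.
\end{equation}

\begin{lemma}\label{Lp}
We have $p_t(n,m)\le Cm\varphi(n)\varphi(m)f(t)$, and $p_t(n,m)/f(t)\to c_0m\varphi(n)\varphi(m)$ with $c_0>0$.
\end{lemma}

\begin{proof}
The generator of $p_t$ is a Jacobi matrix. It is symmetric for the weights $n$, and its spectrum lies in $[-4\kappa,0]$. Hence (cf.\ \cite{GB})
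$$p_t(n,m)=m\int_0^{4\kappa}e^{-st}\varphi_s(n)\varphi_s(m)\,\varrho(ds)$$
for a probability measure $\varrho$. Here $\varphi_s(1)=1$ and $n\varphi_s(n+1)+(n-1)\varphi_s(n-1)=2n\cos\theta\,\varphi_s(n)$, with $2\cos\theta=2-s/\kappa$. The recurrence gives
$$\sum_{n\ge0}\varphi_s(n+1)\zeta^n=\exp\sum_{j\ge1}\frac{\sin(j+1)\theta}{\sin\theta}\,\frac{\zeta^j}j.$$
Thus $|\varphi_s|\le\varphi_0=\varphi$, and $p_t(n,m)\le m\varphi(n)\varphi(m)p_t(1,1)$.

By (\ref{PF}) and (\ref{S}), $\sum z^{-n-m}p_t(n,m)\sim Cf(t)$. So $p_t(1,1)$ has the order of $f(t)$, and $0$ is in the support of $\varrho$. Therefore $p_t(n,m)/p_t(1,1)\to m\varphi(n)\varphi(m)$. Dominated convergence in the same sum gives $p_t(1,1)\sim c_0f(t)$.
\end{proof}

We shall use two monotonicity properties of $p_t$, acting on functions $g\ge0$.
\begin{itemize}
\item[(M1)] If $g/\varphi$ is nonincreasing, so is $p_tg/\varphi$. Indeed $p_t(n,m)\varphi(m)/\varphi(n)$ is the transition function of a birth and death process, which is stochastically monotone.
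\item[(M2)] If $g(n+1)\ge\theta g(n)$ for all $n$, the same holds for $p_tg$. Indeed raising a path increases $W_t$.
\end{itemize}
For $\epsilon>0$ and real $t$, put $g_\epsilon(t,n)=e^{-\epsilon|t|-\epsilon n}$ and
$$H(t,n)=H_\epsilon(t,n)=\tE_n\int_0^\infty W_s\,g_\epsilon(t-s,N_s)\,ds.$$
Then $W_sH(t-s,N_s)$ is a supermartingale, and $H\ge cg_\epsilon$.

\begin{lemma}\label{LH}
With constants depending on $\epsilon$,
\begin{equation}\label{har}
H(t',m)\le Ce^{\epsilon|t'-t|+\epsilon|m-n|}H(t,n).
\end{equation}
For $t\ge0$ we have $H(t,n)\le C\varphi(n)f(t)$, and $H(t,n)/f(t)\to c_\epsilon\varphi(n)$ with $c_\epsilon>0$. For $s,t\ge0$,
\begin{equation}\label{sq}
\sum_mp_s(n,m)\,m^{-2}H(t-s,m)\le C\varphi(n)f(t)(1+s_*)^{-4/3}.
\end{equation}
\end{lemma}

\begin{proof}
The time dependence in (\ref{har}) is inherited from $g_\epsilon$, and the space dependence follows from (M1), (M2) and (\ref{phi}). The next two claims follow from Lemma \ref{Lp}.

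In (\ref{sq}), first let $s\le t$. The supermartingale property bounds the terms with $m>cs_*^{2/3}$. The other terms add up to at most
$$C\varphi(n)f(s)f(t-s)\sum_{m\le cs_*^{2/3}}m\varphi(m)^2\le C\varphi(n)f(t)e^{-Bs_*^{1/3}/4}$$
if $c$ is small, by (\ref{phi}) and (\ref{sub}). For $s>t$ we have $H(t-s,m)=e^{-\epsilon s_*}H(0,m)$, so the sum is at most $e^{-\epsilon s_*}H(s,n)$.
\end{proof}

\section{Derivations for the case of one bottleneck}
We observe the network when all of its customers are at the bottleneck, and compare the resulting process with the walk of section 3.

Let $X_t$ be the vector of queue lengths, including the tagged customer, and let $\cL$ be its generator. Let $J_t$ be the node of the tagged customer. We call the nodes other than $b$ the \emph{background}, write $x=(x_b,y)$, and let $|\cdot|$ be the sum of the coordinates. Put
$$\lambda_i=\nu_i/G_{ii},\qquad z_i=\sqrt{\mu_i/\nu_i},\qquad w_i=z_i-1,\qquad z=z_b.$$
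Then $\lambda_i$ is the rate of first visits to node $i$, $\gamma_i=\lambda_iw_i^2$, and $\kappa=\lambda_bz$.

A stable Jackson network has a Lipschitz Lyapunov function with uniformly negative drift outside a finite set \cite{FMMS}. With Jensen's inequality, this shows that the time $\tau_0$ to empty from a state $y$ satisfies
\begin{equation}\label{empty}
\E_y[e^{\theta\tau_0}]\le e^{C\theta(1+|y|)}\qquad\text{for all small }\theta>0.
\end{equation}
Since the rates are bounded, the same holds with the number of transitions added to $\tau_0$.

\subsection{A Lyapunov function}

\begin{lemma}\label{LL}
There are $\delta_0>0$, $R_0\ge1$ and a function $\Psi$ such that $z^{x_b}\le\Psi(x)\le C\prod_iz_i^{x_i}$, $\Psi(x')\le C\Psi(x)$ for every transition $x\to x'$, and
$$\cL\Psi(x)\le-(\gamma+\delta_0)\Psi(x)\qquad\text{if }y\ne0\text{ and }|x|>R_0.$$
\end{lemma}

\begin{proof}
For $u\ge0$ put $h_u(x)=\prod_i(1+u_i)^{x_i}$ and $q_i=\nu_i((I-P)u)_i$. Finite sums of such functions were used as Lyapunov functions in \cite{IT}; we shall integrate over $u$. Since $\alpha=\nu(I-P)$,
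\begin{equation}\label{Lh}
\frac{\cL h_u(x)}{h_u(x)}=\sum_iq_i\Big(1-\frac{z_i^2\,1_{\{x_i>0\}}}{1+u_i}\Big)\le-q\cdot w+\sum_{i:\,x_i=0}z_iq_i,
\end{equation}
where the inequality holds if $q\ge0$ and $u\le w$.

We have $G_{ij}\le G_{jj}$. Also $\lambda_iG_{ij}\le\nu_j$, since the left side is the rate of those visits to $j$ that follow a visit to $i$. Hence
\begin{equation}\label{G}
G_{ij}/\nu_j\le(\lambda_i\lambda_j)^{-1/2}=w_iw_j(\gamma_i\gamma_j)^{-1/2}.
\end{equation}
Let $\gamma'=\min_{i\ne b}\sqrt{\gamma\gamma_i}>\gamma$. As $u_i=\sum_jG_{ij}q_j/\nu_j$, for $q\ge0$ we get
\begin{equation}\label{uw}
u_i/w_i\le q\cdot w/\gamma'+1_{\{i=b\}}\,q_bw_b/\gamma.
\end{equation}

\emph{A function for large backgrounds.} Fix $\gamma''\in(\gamma,\gamma')$ and $0<\eta<1/G_{bb}$ with $\gamma''/\gamma'\le1-3\eta$. For a large $\ell$ define
$$\mathcal K=\{u:\ q\ge0,\ u\le w,\ u_b\le(1-\eta)w_b\},\qquad\Phi(x)=\int_{\mathcal K}\prod_i(1+u_i)^{x_i-\ell}\,du.$$
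Regard $u$ as random, with density proportional to the integrand. Suppose $x_i=0$. Given the other coordinates, $u_i$ has density proportional to $(1+u_i)^{-\ell}$ on an interval at whose left end $q_i=0$. So the last sum in (\ref{Lh}) has mean at most $C/\ell$.

Now consider the event $q\cdot w<\gamma''$. On it (\ref{uw}) gives $u_i\le(1-3\eta)w_i$ for $i\ne b$, and either $u_b\le(1-2\eta)w_b$ or $q_b\ge\eta\gamma/w_b$. In the first case $u+\theta G\mathbf1\in\mathcal K$ for a small fixed $\theta>0$. In the second case $u+\theta v\in\mathcal K$, where $v_b=0$ and $((I-P)v)_i=1$ for $i\ne b$. Both translations raise each background coordinate by at least $\theta$, and neither lowers $u_b$. They multiply the integrand by at least $c_\ell e^{c|y|}$, so the event has probability at most $C_\ell e^{-c|y|}$. Fixing $\ell$ large, we conclude that
\begin{equation}\label{LPhi}
\cL\Phi\le-\tfrac12(\gamma+\gamma'')\Phi\qquad\text{for large }|y|,\text{ uniformly in }x_b.
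\end{equation}

\emph{A function for $x_b>0$.} Let $u^*_i=w_bG_{ib}/G_{bb}$. The corresponding $q$ vanishes except for $q_b=\lambda_bw_b$. So $\cL h_{u^*}=-\gamma h_{u^*}$ on $\{x_b>0\}$, and $u_i^*<w_i$ for $i\ne b$ by (\ref{uw}). On $\{x_b>0\}$, any function $\chi(y)$ satisfies
$$\cL(h_{u^*}\chi)=h_{u^*}(\widetilde\cL\chi-\gamma\chi).$$
Here $\widetilde\cL$ generates a Jackson network on the background, with service rates $\mu_i$, arrival rates $(\alpha_i+\mu_bp_{bi}/z)(1+u_i^*)$, and routing probabilities $p_{ij}(1+u_j^*)/(1+u_i^*)$. Substitution in its traffic equations shows that its throughputs are $(1+u_i^*)(\nu_i+\lambda_bw_bG_{bi})$. By (\ref{G}) these are less than $z_i\cdot\nu_iz_i=\mu_i$, so this network is stable.

Take $\chi(y)$ to be the left side of (\ref{empty}) for this network. Then $\widetilde\cL\chi=-\theta\chi$ for $y\ne0$. In particular a transition increases $\chi$ by at most a constant factor.

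\emph{The sum.} Lower the $b$-th coordinate of $u^*$ to $w_b(1-1/G_{bb})$. The resulting point has $q\ge0$ and satisfies the upper bounds in $\mathcal K$ strictly. Adding $Gv$, with $v$ in a small cube of positive vectors, keeps it in $\mathcal K$. Hence $\Phi(0,y)\ge ce^{c|y|}h_{u^*}(0,y)$. We choose $\theta$ in $\chi$ so small that $h_{u^*}(0,y)\chi(y)=o(\Phi(0,y))$, and put $\Psi=\Phi+h_{u^*}\chi$.

If $x_b>0$ and $|y|$ is large, both terms have the required drift. If $x_b=0$ and $|y|$ is large, the first term has it and the second is negligible. If $y\ne0$ is bounded and $x_b$ is large, the second term has it, and the first is negligible because $u_b\le(1-\eta)w_b$ on $\mathcal K$. The remaining bounds hold by construction.
\end{proof}

\subsection{Cycles}
Let $R\ge2R_0$; it will be fixed later. Let $\tau$ be the smaller of $\V$ and the hitting time of $\{|x|\le R\}$. Let $\sigma$ be the time of the first transition after which the background is empty, and let $\xi_t$ count the transitions in $[0,t]$. There is $\delta>0$, with $e^\delta<\min_iz_i$, such that
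\begin{equation}\label{mom}
\E_x\big[e^{(\gamma+\delta)T+\delta\xi_T}\Psi(X_T)\big]\le C\Psi(x)\qquad\text{for all stopping times }T\le\sigma\wedge\tau.
\end{equation}
For $y\ne0$ this holds because the stopped process is a supermartingale, by Lemma \ref{LL}. For $y=0$ there is one additional holding time, whose rate exceeds $\mu_b>\gamma$. Neither $\delta$ nor $C$ depends on $R$.

A subscript $n$ will mean that we start with $n$ customers at $b$, including the tagged one, and none elsewhere. We then call $[0,\sigma]$ a \emph{cycle}. Define
$$M(n;m,ds)=e^{\gamma s}z^{m-n}\Pr\nolimits_n[\sigma\in ds,\ \sigma<\tau,\ |X_\sigma|=m],$$
which is zero for $n\le R$. Such kernels act by $Mv(t,n)=\sum_m\int M(n;m,ds)v(t-s,m)$. For a bounded function $\psi\ge0$ put
$$Q(t,n)=e^{\gamma t}z^{-n}\E_n[\psi(X_t,J_t);\,t<\tau],$$
with $Q=0$ for $t<0$. Then $Q=\sum_{j\ge0}M^jQ_0$, where $Q_0$ is defined like $Q$ with $\sigma\wedge\tau$ in place of $\tau$. Since $e^{\delta\xi_t}\Psi(X_t)\ge e^{\delta n}$, (\ref{mom}) gives $Q_0(t,n)\le Ce^{-\delta t-\delta n}$.

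We now construct a comparison kernel. Removing a boundary and tilting is a familiar device for queue length asymptotics \cite{MC}. In the \emph{free} network, node $b$ completes services at rate $\mu_b$ even if $x_b\le0$. When a customer enters the background, we decide at once whether it will reach $b$ before leaving, and mark it if so. Let $N$ be $x_b$ plus the number of marked customers. Then $N$ is exactly a random walk, with up-rate $\lambda_b$ and down-rate $\mu_b/G_{bb}=\lambda_bz^2$.

The density $e^{\gamma t}z^{N_t-N_0}$ changes both rates to $\kappa$, and we write $\tE$ for the new law. It gives relative weight $z$ to the background routes that end at $b$. So the background, with marks ignored, has the stable generator $\widetilde\cL$. Decreasing $\delta$, we have $\tE[e^{\delta(\sigma+\xi_\sigma)}]<\infty$. Put
$$M_0(n;m,ds)=\tE_n[W_\sigma;\ \sigma\in ds,\ N_\sigma=m].$$
Fix $\epsilon=\delta/2$. For a signed kernel $K$, let $\|K\|_n$ be the integral of $e^{\epsilon(s+|m-n|)}$ against $|K|(n;m,ds)$.

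\begin{lemma}\label{LM}
For all $n\ge1$ we have $\|M-M_0\|_n\le C_Rn^{-2}$ and $\|(M-M_0)^+\|_n\le C_1n^{-2}$, where $C_1$ does not depend on $R$.
\end{lemma}

\begin{proof}
Both kernels have bounded norms, so for the first claim let $n>2R$. Cycles with $\xi_\sigma>n/2$ contribute $O(e^{-\delta n/4})$ to either norm. On the other cycles $x_b\ge n/2>R$, so the true and free networks agree.

Condition on such a cycle, and let $D$ be its number of down-steps. The tagged customer has left by time $\sigma$ exactly when it has been selected at a down-step. A given completion at $b$ is the first to select it with probability $1/n+O(\xi_\sigma/n^2)$. It is selected more than once with probability $O(\xi_\sigma^2/n^2)$. So it survives with probability $1-D/n+O(\xi_\sigma^2/n^2)$. The weight $W_\sigma$ has the same expansion, and the first claim follows.

For the second claim, $M$ is at most the kernel defined with $R_0$ in place of $R$, to which the same argument applies.
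\end{proof}

Let $U=\sum_{j\ge0}M_0^j$. Splitting the integral that defines $H$ into cycles gives
\begin{equation}\label{HU}
H=U\bar g_\epsilon,\qquad\bar g_\epsilon(t,n)=\tE_n\int_0^\sigma W_sg_\epsilon(t-s,N_s)\,ds,\qquad cg_\epsilon\le\bar g_\epsilon\le Cg_\epsilon.
\end{equation}
This also holds for smaller $\epsilon$, and it implies $M_0^jH\to0$. With positive probability nothing happens in the first time unit of a cycle. Hence for $r\ge0$,
\begin{equation}\label{Up}
Ur(t,n)\le C\int_0^\infty\sum_mp_s(n,m)\sup_{0\le v\le1}r(t-s+v,m)\,ds.
\end{equation}
In particular, if $r(t,m)\le\max(m,L)^{-2}H(t,m)$ with $L\ge1$, then Lemma \ref{LH} gives, for $t\ge0$,
\begin{equation}\label{small}
\frac{Ur(t,n)}{\varphi(n)f(t)}\le C\int_0^\infty\min\{L^{-2},(1+s_*)^{-4/3}\}\,ds\le CL^{-1/2}.
\end{equation}

\subsection{Asymptotics outside a finite set}

\begin{lemma}\label{Lmix}
If $r$ is bounded and vanishes outside $\{|t|\le L,\ n\le L\}$, then $Ur(t,n)/f(t)$ converges as $t\to\infty$, for each $n$.
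\end{lemma}

\begin{proof}
We have $Ur(t,n)=\tE_n\sum_jW_{T_j}r(t-T_j,N_{T_j})$, where the $T_j$ are the starting times of the cycles. Fix $L'>L$. Let $U'r$ be the same expression with the background emptied at time $t-L'$ and $N$ left unchanged. It is the integral of $p_{t-L'}(n,\cdot)$ against a fixed exponentially decaying function. So $U'r/f$ converges, by Lemma \ref{Lp}.

Give the two backgrounds the same marked inputs. Let them have independent service clocks until both are empty, and merge them at that time. For a marked state, let $\chi^\sharp$ be the mean of $e^{\delta\tau_0}$. It is finite on the accessible states, and it tends to infinity with the number of customers. The sum of its values in the two copies is therefore a geometric Lyapunov function for the pair. Both copies can empty from any state, so the merging time has an exponential moment bounded by $C\chi^\sharp$. Also, the expectation of $\chi^\sharp$ at time $s$ on $\{\sigma>s\}$ is at most $Ce^{-\delta s}$.

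Decompose at the start of the cycle in progress at time $t-L'$. This gives $|Ur-U'r|\le Ue$, where $e(v,m)=0$ for $v<L'$. For $v\ge L'$, $e(v,m)$ is a constant times the expected number of transitions up to time $v+L$, starting from level $m$, on the following event:
\begin{itemize}
\item $\sigma>v-L'$, and the copies created at time $v-L'$ have not merged by time $v-L$;
\item $N$ visits $[1,L]$ by time $v+L$.
\end{itemize}
The first condition has probability at most $Ce^{-cv}$, uniformly in $L'$. The second has probability at most $Ce^{-\theta m+C\theta^2v}$ for small $\theta$. H\"older's inequality gives $e\le Ce^{-\epsilon'L'}g_{\epsilon'}$ for some $\epsilon'\in(0,\epsilon]$. By (\ref{HU}), $Ue\le Ce^{-\epsilon'L'}\varphi(n)f(t)$. Let $L'\to\infty$.
\end{proof}

\begin{proposition}\label{P}
Let $R$ be large enough. For every bounded $\psi\ge0$ and every initial state $(x,j)$, the ratio
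$$e^{\gamma t}\E_{x,j}[\psi(X_t,J_t);\,t<\tau]\big/f(t)$$
is at most $Ce^{\epsilon|x|}\Psi(x)$ and converges as $t\to\infty$. For $\psi=1$ the limit is positive for some initial state.
\end{proposition}

\begin{proof}
\emph{Upper bound.} An error of order $n^{-2}$ can be absorbed by shifting $n$. Put $H^A(t,n)=H(t,n+A)$. Raising a path by $A$ increases its weight. On cycles with one down-step, no up-step and $\sigma\le1$, which have positive probability, the increase is $A/(n(n+A))$. By $M_0H\le H$, (\ref{har}) and Lemma \ref{LM},
$$MH^A\le\Big(1-\frac{cA}{n(n+A)}+\frac C{n^2}\Big)H^A,\qquad n>R,$$
with $c,C$ independent of $A$ and $R$. Fix $A$ large, and then $R\ge\max(A,2R_0)$. We obtain
\begin{equation}\label{super}
MH^A\le(1-n^{-2})H^A.
\end{equation}
As $Q_0\le Cn^{-2}H^A$, iteration gives $Q\le CH^A\le CH$.

\emph{Convergence.} Let $\Delta(n)$ be the difference between the upper and lower limits of $Q(t,n)/f(t)$. Put $r=Q_0+(M-M_0)Q$. Then $Q=r+M_0Q$, so $Q=Ur$. Moreover $r=0$ for $t<0$, and $|r|\le Cn^{-2}H$.

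Split $r$ into three parts. The part on $\{t\le L,\ n\le L\}$ contributes nothing to $\Delta$, by Lemma \ref{Lmix}. The part on $\{t\le L,\ n>L\}$ contributes at most $CL^{-1/2}\varphi(n)$, by (\ref{small}). For the part on $\{t>L\}$ we use (\ref{Up}). By (\ref{sq}), the range $L\le s\le t-L+1$ contributes at most $CL^{-1/3}\varphi(n)$. The range $s\le L$ contributes at most
$$C\int_0^L\sum_mp_s(n,m)m^{-2}\varphi(m)\,ds,$$
which is $o(\varphi(n))$ as $n\to\infty$. Since $L$ is arbitrary, $\Delta(n)=o(\varphi(n))$.

Let $\widehat M$ be $M$ integrated over time, and let $\varphi^A(n)=\varphi(n+A)$. Apply Fatou's lemma in both directions to $Q=Q_0+MQ$, with domination from (\ref{har}). This gives $\Delta\le\widehat M\Delta$. Letting $t\to\infty$ in (\ref{super}) gives $\widehat M\varphi^A\le(1-n^{-2})\varphi^A$. If $\Delta\not\equiv0$, then $\Delta/\varphi^A$ attains a positive maximum, and these two inequalities contradict each other there. So $\Delta\equiv0$.

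\emph{Positivity.} Let $\psi=1$. Now let $r$ be the restriction of $\bar g_\epsilon$ to $\{|t|\le L,\ n\le L\}$. Since $\bar g_\epsilon-r\le Ce^{-\epsilon L/2}g_{\epsilon/2}$, we can fix $L$ so that $Ur(t,1)\ge cf(t)$ for large $t$. Also $Ur\le H$. For $A'\ge R$ put
$$M'(n;m,ds)=\min\{M_0(n;m,ds),\ M(n+A';m+A',ds)\}.$$
Raising both levels increases $M_0$, so $\|M_0-M'\|_n\le C(n+A')^{-2}$. Iterating $Ur=r+M'Ur+(M_0-M')Ur$ and using (\ref{small}), we get
$$Ur(t,1)\le\sum_j(M')^jr(t,1)+C(A')^{-1/2}f(t).$$
Fix $A'$ so that the last term is at most $cf(t)/2$. The event that no transition occurs shows that $r(t,n)\le CQ_0(t+L,n+A')$. So the sum is at most $CQ(t+L,1+A')$, and $Q(t,1+A')/f(t)$ has a positive limit.

\emph{General initial states.} By (\ref{mom}) and the strong Markov property, the numerator in the proposition equals
$$O(e^{-\delta t}\Psi(x))+\E_{x,j}\big[e^{\gamma\sigma}z^{|X_\sigma|}Q(t-\sigma,|X_\sigma|);\ \sigma<\tau\big].$$
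By (\ref{har}), $Q(t-\sigma,|X_\sigma|)\le Ce^{\epsilon(\sigma+\xi_\sigma+|x|)}f(t)$. Now use (\ref{mom}) and dominated convergence.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}
Call a continuous function $v\ge0$ on $[0,\infty)$ \emph{regular} if $v/f$ has a finite limit. By (\ref{sub}), convolutions of regular functions are regular.

Let $\mathcal F$ be the finite set of states $\omega=(x,j)$ with $|x|\le R$ and $x_j\ge1$. Put $v_\omega(t)=e^{\gamma t}\Pr_\omega[\V>t]$. Decomposing at the first transition that ends in $\mathcal F$ gives a finite system
\begin{equation}\label{ren}
v=v^0+K*v.
\end{equation}
Here $K_{\omega\omega'}(t)$ is $e^{\gamma t}$ times the density of the event that this transition occurs at $t$ and leads to $\omega'$.

The first holding time has rate at least $\mu_j>\gamma$. Proposition \ref{P}, with $\psi=1$ and with $\psi$ equal to the rate of jumping to $\omega'$, then shows that $v^0$ and $K$ are regular. The bound in that proposition is $\Pi$-integrable. So $e^{\gamma t}\Pr[\V>t]$ is the sum of a regular function, nonnegative multiples of the $v_\omega$, and convolutions of the $v_\omega$ with regular functions. Every state is accessible, so for each state $\omega$, in $\mathcal F$ or not,
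\begin{equation}\label{acc}
\Pr[\V>t+1]\ge c_\omega\Pr\nolimits_\omega[\V>t].
\end{equation}

Suppose first that $\widehat K=\int_0^\infty K\,dt$ has spectral radius less than one. We use the standard argument for subexponential densities (cf.\ \cite{AFK}). Choose a positive vector $e$ and $\theta<1$ with $\widehat Ke\le\theta e$. Let $m(t)$ be the supremum of $v_\omega(s)/(e_\omega f(s))$ over $\omega$ and $s\le t$. Split the convolution in (\ref{ren}) at $L$ and $t-L$. For large $L$, (\ref{sub}) gives $m(t)\le C_L+\frac12(1+\theta)m(t)$, so $v=O(f)$. The same splitting shows that the oscillation $\Delta$ of $v/f$ satisfies $\Delta\le\widehat K\Delta$, so $\Delta=0$. Thus $e^{\gamma t}\Pr[\V>t]/f(t)$ converges. The limit is positive by Proposition \ref{P} and (\ref{acc}). This proves (\ref{main}), and $\E[e^{\gamma\V}]<\infty$ follows.

Suppose next that the spectral radius is at least one. Multiply (\ref{ren}) by $e^{(\gamma_0-\gamma)t}$, with $\gamma_0\le\gamma$ chosen to make the radius equal to one. We have $\gamma_0>0$ because $\V<\infty$ almost surely. Solve the system one communicating class at a time, beginning with the classes that lead to no others. In each class the forcing term includes the contributions of those already treated.

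In a class of radius less than one, regular forcing gives a regular solution, as above. Forcing asymptotic to $ct^k$, for a nonzero vector $c\ge0$, gives a solution asymptotic to $c't^k$ with $c'>0$, by dominated convergence. In a class of radius one we use the Markov renewal theorem \cite[Section VII.4]{AS}. Regular forcing is directly Riemann integrable and gives a solution with a positive limit. Forcing asymptotic to $ct^k$ gives a solution asymptotic to $c't^{k+1}$.

At least one class has radius one. With (\ref{acc}) we obtain $\Pr[\V>t]\sim Ct^ke^{-\gamma_0t}$, and hence $\E[e^{\gamma\V}]=\infty$. If $P$ is irreducible there is only one class, so $k=0$. \qed

\subsection{Proof of Theorem \ref{T2}}
\emph{Part 1.} Without cycles, $\widehat K$ is block triangular in the node of the tagged customer. If the diagonal block of node $j$ had radius at least one, the time $\V_j$ until that customer leaves $j$ would satisfy $\E_\omega[e^{\gamma\V_j}]=\infty$ for some state $\omega$. Place the tagged customer at $j$, and distribute the others according to $\Pi$, which charges every configuration. The nodes upstream of $j$ form an autonomous stationary Jackson network. So the input to $j$ is Poisson and independent of the initial content of $j$ \cite[Chapter 2]{KE}. Thus $\V_j$ obeys (\ref{PF}) with exponential rate $\gamma_j\ge\gamma$, and $\E[e^{\gamma\V_j}]<\infty$. Hence every block has radius less than one.

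\emph{Part 2.} As $\mu_b\downarrow\nu_b$ we have $\gamma\to0$ and $z\to1$, and $b$ is eventually the unique bottleneck. The true and free backgrounds are dominated by a fixed stable network, in which $b$ is replaced by a Poisson source of rate slightly above $\nu_b$. By (\ref{empty}), $\E_x[e^{\theta(\sigma+\xi_\sigma)}]\le Ce^{C\theta|y|}$ for small $\theta$, uniformly in $\mu_b$. Put
$$m_n=\E_n[e^{\gamma\sigma}z^{|X_\sigma|-n};\ \sigma<\V].$$
The expansion in Lemma \ref{LM} gives $m_n\le1-c/n$ for $n\ge n_0$, uniformly in $\mu_b$. For $n<n_0$ we have $m_n\le\Pr_n[\sigma<\V]+o(1)\le1-c$. So $m_n\le1-c/n$ for all $n$, once $\mu_b$ is close to $\nu_b$.

For such a fixed $\mu_b$ we have $z^{-n}\E_n\int_0^\sigma e^{\gamma t}dt\le C(1-m_n)$. Summing over cycles gives $\E_n[e^{\gamma\V}]\le Cz^n$. From a general state it follows that $\E_{x,j}[e^{\gamma\V}]\le Cz^{x_b}e^{C'\theta|y|}$, where $\theta=\max(\gamma,\log z)$ and $C'$ does not depend on $\mu_b$. This is $\Pi$-integrable when $\theta$ is small.

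\emph{Part 3.} As $\alpha$ is scaled to zero, $\gamma_i\to\mu_i/G_{ii}$. Consider a customer who is alone in the network and starts at $b$. Let $r(s)$ be the moment generating function of its excursion from $b$, restricted to the event that it returns. For $s>0$, $r(s)$ exceeds $r(0)=1-1/G_{bb}>0$. So $r(s)\mu_b/(\mu_b-s)>1$ for some $s<\mu_b/G_{bb}$, and the lone sojourn time has no exponential moment of order $s$. With probability $\Pi(0)e^{-|\alpha|t}$ the tagged customer finds the network empty and no one else arrives by time $t$. Hence $\E[e^{(s+|\alpha|)\V}]=\infty$, while $s+|\alpha|<\gamma$ for small $\alpha$. \qed

\section{Derivations for the case of identical nodes in series}
Now $z=\rho^{-1/2}$, $\kappa=\mu/z$, $\gamma=(\sqrt\mu-\sqrt\lambda)^2$ and $a=\kappa/(\mu-\kappa)$. Give each node a Poisson clock of rate $\mu$. When it rings, a uniformly chosen customer at that node, if there is one, moves on.

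\subsection{Decomposition by busy periods}
Suppose $J_t=l$, and put $s_{l+1}=t$. For $j=l,l-1,\dots$, let $s_j$ be the start of the busy period of node $j$ in progress just before $s_{j+1}$. Stop at the first index $i$ whose busy period covers time $0$, and put $s_i=0$. If $s_j>0$, then node $j$ is empty just before $s_j$, and by induction the tagged customer is then behind node $j$. So the recursion stops with $i\ge1$.

Call $[s_j,s_{j+1})$ \emph{phase} $j$, and put $N=x_1+\dots+x_j$ during that phase. Then $N$ does not jump when the phase changes. It steps up at external arrivals, and down at the rings of clock $j$ in phase $j$.

For $j>i$ the time $s_j$ is a ring of clock $j-1$. We sum over these rings by Mecke's formula, and change both rates of $N$ to $\kappa$. Thus under $\tE$ the $s_j$ are fixed, clock $j-1$ has an extra ring at $s_j$, and in phase $j$ node $j$ is served by the down-steps of $N$ instead of its own clock. The constraints are that node $j$ is empty just before $s_j$ for $j>i$, that it is busy throughout phase $j$, and that $J_t=l$.

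Under these constraints the tagged customer is never ahead of node $j$ in phase $j$. We say that it \emph{lags} when it is behind node $j$. When it is at node $j$, we forbid the down-steps to select it, and attach a factor $1-1/x_j$ to each of them instead. Let $Z$ be the product of these factors divided by $W_t$, with $Z=0$ if a constraint fails. Then
\begin{equation}\label{dec}
\Pr[\V>t]=e^{-\gamma t}\sum_{i\le l}\mu^{l-i}\int_{0<s_{i+1}<\dots<s_l<t}\tE\big[z^{N_0-N_t}W_tZ\big]\,ds.
\end{equation}

\begin{lemma}\label{LZ}
For some $\eta>0$ we have $\tE[z^{-N_t}W_tZ^{1+\eta}\mid X_0]\le C\varphi(N_0)f(t)$, uniformly in $t,i,l$ and the $s_j$.
\end{lemma}

\begin{proof}
The times at which the tagged customer lags at a given node form one interval $I$. Let $W(I)$ be the part of $W_t$ that comes from $I$. Since $x_j\le N$, we have $Z\le\prod_IW(I)^{-1}$, with fewer than $d$ factors. For small $\epsilon$ we have $z^{-n}\le CH(0,n)$. By the supermartingale property of $WH$, it suffices to show the following for an interval $I=[v,v+T]$ that starts with $N_v=n$: given the past at time $v$,
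\begin{equation}\label{lag}
\tE\big[W(I)^{-\eta}H(t-v-T,N_{v+T});\ W(I)>0\big]\le CH(t-v,n).
\end{equation}

During $I$, the number of customers at or behind the tagged customer's node starts from at most $n$. It rises at rate $\kappa$, falls at rate $\mu>\kappa$, and stays positive. So $T>s$ has probability at most $e^{Cn-cs}$.

Take $C_0$ large. Outside an event of probability $Ce^{-cn}$, we have $T\le C_0n$, and during $I$ the walk stays above $n/2$ and makes at most $3\kappa C_0n$ steps. There $W(I)\ge c$ whenever $W(I)>0$, and the supermartingale property gives the required bound.

For the exceptional event, let $\xi$ count the steps of $N$ in $I$. Each nonzero factor of $W$ is at least $1/2$. By (\ref{har}), the integrand in (\ref{lag}) is at most $Ce^{(\epsilon+\eta)(T+\xi)}H(t-v,n)$. The exponential has second moment at most $Ce^{C'(\epsilon+\eta)n}$, with $C'$ independent of small $\epsilon$ and $\eta$. The Cauchy--Schwarz inequality finishes the proof when $\epsilon$ and $\eta$ are small.
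\end{proof}

Hence the terms of (\ref{dec}) with $(i,l)\ne(1,d)$ are $O(t^{d-2}\Pr[\V_1>t])$. By (\ref{S}), the remaining term is
\begin{equation}\label{lead}
\Pr[\V_1>t]\ \mu^{d-1}\int_{0<s_2<\dots<s_d<t}\E^*[Z]\,ds,
\end{equation}
where $\E^*$ has density proportional to $z^{N_0-N_t}W_t$ with respect to $\tE$. By Lemma \ref{LZ}, $\E^*[Z^{1+\eta}]$ is bounded. We shall prove that
\begin{equation}\label{goal}
\E^*[Z]\to(\beta/\mu)^{d-1}\qquad\text{if }s_j=\theta_jt,\quad0<\theta_2<\dots<\theta_d<1.
\end{equation}

\subsection{The conditioned walk}
Under $\E^*$ the walk $N$ is independent of the clocks. It is a birth and death process whose rates, at time $v$ and level $n$, are
$$\kappa\,\frac{S(t-v,n+1)}{S(t-v,n)}\qquad\text{and}\qquad\kappa\Big(1-\frac1n\Big)\frac{S(t-v,n-1)}{S(t-v,n)}.$$
By (M1) and (\ref{phi}), the up-rate is at most $\kappa+Cn^{-1/2}$ and the down-rate is at least $\kappa-Cn^{-1/2}$. By (M2), the down-rate is at most $\mu$. The reversed process has the same form, with terminal function $z^{-m}/m$, so the first two bounds hold for it too.

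By Lemma \ref{Lp}, the probability that $N_v=m$ is at most $Cm\varphi(m)^2f(v)f(t-v)/f(t)$. As in Lemma \ref{LH},
\begin{equation}\label{low}
\Pr\nolimits^*[N_v\le cv_*^{2/3}]\le Ce^{-cv_*^{1/3}}.
\end{equation}
The mean forward up-rate equals the mean reversed down-rate, and conversely. Combined with the one-sided bounds and (\ref{low}), this shows that all four rates are within $C(1+v_*)^{-1/3}$ of $\kappa$ in $L^1$.

We say that an event is \emph{likely} if its probability tends to one when $t\to\infty$ and then $L\to\infty$. Fix $\kappa'\in(\kappa,\mu)$. Comparing the jump rates with those of Poisson processes gives three facts.
\begin{itemize}
\item[(a)] It is likely that $N_v\ge cv_*^{2/3}$ throughout $[L,t-L]$. This follows from (\ref{low}) at integer times, since the up-rate is bounded. The up-steps in this interval are then contained in a Poisson process of rate $\kappa'$. By reversal, the same is true of the down-steps.
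\item[(b)] The variables $N_{s_j}/t^{2/3}$ are tight in $(0,\infty)$. Uniformly for $v=O(t^{2/3})$, the numbers of up-steps and down-steps in $[s_j,s_j+v]$ are both $\kappa v+o(t^{2/3})$ in probability.
\item[(c)] The steps in $[s_j-L,s_j+L]$ converge in total variation to two independent Poisson processes of rate $\kappa$. They are asymptotically independent of the path after this window, as one sees from the reversed rates.
\end{itemize}

Let the Poisson process that contains the up-steps drive a stationary tandem with clocks $1,\dots,d-1$. We call this the \emph{majorant}. Its queue lengths are geometric, so it is likely to hold at most $v_*^{1/10}$ customers throughout $[L,t-L]$. If nodes $1,\dots,j-1$ are dominated by the majorant at some time after $s_j$, they remain so until $t-L$.

\subsection{Proof of Theorem \ref{T3}}
By uniform integrability we may work on likely events. In phase 1 we have $x_1=N$, so this phase contributes the factor one to $Z$. Suppose inductively that just before $s_j$ no constraint has failed, the tagged customer is at node $j-1$, and nodes $1,\dots,j-2$ are dominated by the majorant. We compute the contribution of the change to phase $j$.

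\emph{The start of the busy period.} At time $s_{j-1}$ node $j$ holds $O(\sqrt t)$ customers in probability, since its earlier input came from a clock of rate $\mu$. During phase $j-1$ it is fed by the down-steps. By (a), its content just before $s_j$ is likely to equal that of a queue started empty at $s_j-L$. By (c), it is empty with limiting probability $1-\kappa/\mu$.

After $s_j$, node $j$ starts with one customer, is fed by clock $j-1$, and is served by the down-steps. By (c), it stays busy until $s_j+L$ with limiting probability $1-\kappa/\mu$, independently of the previous event. By (a), it is unlikely to empty for the first time after $s_j+L$ while node $j-1$ is still busy. These two constraints contribute $(1-1/z)^2$.

\emph{The transfer of the crowd.} Let $n=N_{s_j}$. By (b), at time $s_j+\theta n/(\mu-\kappa)$ we have
$$x_{j-1}=(1-\theta)n+o(n),\qquad x_j=\theta n+o(n),\qquad N=n+o(n),$$
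until node $j-1$ empties at $\theta=1+o(1)$. Each ring of clock $j-1$ moves the tagged customer with probability $1/x_{j-1}$. So it moves at a value $\Theta$ whose limiting law, given $N$ and the clocks, is $\Pr[\Theta>\theta]=(1-\theta)^{a+1}$. (This fluid law for one PS node also appears in \cite{ZK2}.)

Over the rest of the transfer, the product of the factors $1-1/x_j$ tends to $\exp(-a\int_\Theta^1d\theta/\theta)=\Theta^a$. Over the whole transfer, the product of the factors $1-1/N$ tends to $e^{-a}$. The contribution to $Z$ is therefore $e^a\Theta^a$, whose mean is
$$e^a(a+1)\,\Gamma(a+1)^2/\Gamma(2a+2).$$

\emph{The rest of the phase.} Once node $j-1$ has emptied, nodes $1,\dots,j-1$ are dominated by the majorant. By (a), node $j$ then stays busy until $\min(s_{j+1},t-L)$. Each down-step changes $\log Z$ by $O(v_*^{1/10-4/3})$, and the sum of these changes is negligible. This completes the induction.

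\emph{The final interval.} It remains to consider the factor in $[0,1]$ contributed by $[t-L,t]$. The majorant is likely to be empty at some time in $[t-2L,t-L]$. So we may compute this factor as if nodes $1,\dots,d-1$ were empty at time $t-2L$. By Lemma \ref{Lp}, the law of $N$ on $[t-2L,t]$ converges in total variation, to a limit that does not depend on $N_0$. So the mean of the factor converges to a number $e_L$. By (c), this factor and those of the different changes of phase are asymptotically independent.

Since $a+1=(1-1/z)^{-1}$, we have shown that
$$\lim_{L\to\infty}\limsup_{t\to\infty}\bigg|\E^*[Z]-e_L\Big[\Big(1-\frac1z\Big)\frac{e^a\Gamma(a+1)^2}{\Gamma(2a+2)}\Big]^{d-1}\bigg|=0.$$
It follows that $e_L$ has a limit $e_\infty$ and that $\E^*[Z]$ converges.

To find $e_\infty$, start the tagged customer at node $d$, with $x_d=n$, and give the upstream vector $y$ its stationary law $\Pi'$. By Burke's theorem the sojourn time obeys (\ref{S}). Representing the same probability with the single phase $d$ gives
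$$1=\sum_y\Pi'(y)\,z^{|y|}\,\frac{S(t,n+|y|)}{S(t,n)}\,\E^*_{n,y}[Z],$$
where now $Z\le1$.

For this initial condition the forward rate bounds still hold, and (\ref{low}) holds for large $t$ with constants independent of $n$. Fix $y$ and let $n\to\infty$. Then $N$ is large on $[0,L]$, so this interval contributes a factor tending to one, and the up-rate there is at most $\kappa'$. The upstream nodes are likely to empty by time $L$, after which they are dominated by the majorant. So only the final interval contributes, and $\E^*_{n,y}[Z]\to e_\infty$ when $t\to\infty$ and then $n\to\infty$.

In the same limit the ratio of the $S$'s tends to one, and it is at most $e^{4\sqrt{|y|}}$ by (M1). Hence
$$1=e_\infty\sum_y\Pi'(y)z^{|y|}=e_\infty(1+1/z)^{d-1}.$$
This proves (\ref{goal}), and (\ref{tandem}) follows from (\ref{lead}) by bounded convergence.

The limit in (\ref{goal}) does not depend on the $\theta_j$. So, given $\V>t$, the ratios $s_j/t$ converge to the order statistics of $d-1$ uniform variables. The tagged customer enters node $j$ within time $O(t^{2/3})$ of $s_j$, and $\V-t$ is tight by (\ref{tandem}). This gives the last assertion of the theorem. \qed

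\section{Discussion}
With one bottleneck, the tail (\ref{PF}) is robust for a simple reason. The number of customers who are at the bottleneck or bound for it is a random walk while that node is busy. At level $n$ the tagged customer leaves at a rate of order $1/n$, and the rest of the network changes this rate only by $O(n^{-2})$. On the relevant paths $n$ grows like $s^{2/3}$, so the change is integrable in time and affects only the constant. In case 2 of Theorem \ref{T1}, the tail comes instead from repeated returns to a finite set of states.

For identical nodes in series, moving the crowd and the tagged customer to the next node costs only a constant factor. The move can be made at any time, and this freedom produces the factor $t^{d-1}/(d-1)!$ in (\ref{tandem}).

We have not treated other networks with several bottlenecks, or non-exponential service. For the former we expect, but have not proved, that extra powers of $t$ in (\ref{main}) arise only from chains of bottlenecks that are visited by exactly the same customers.

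\end{document}
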